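# Combining Online Resource Provisioning Algorithms: The Exact Cost of a Shared Inventory

Claude

*Autonomous unpublished manuscript*

A battery-powered sensor can simulate several provisioning algorithms, but it can spend its battery only once. Liu, Comden, Liu, and Yang proposed a meta-algorithm for this situation and found in simulations that it can beat the best algorithm in hindsight. We determine what can be guaranteed. Suppose that $K\ge2$ candidate algorithms each respect the inventory, and that revenues are concave and nondecreasing, with revenue per unit of resource in a known interval $[L,M]$. Over unrestricted horizons, the optimal competitive ratio against the best candidate is exactly $K-(K-1)(M/L)^{-1/(K-1)}$. Neither randomization nor a prediction window of fixed size improves it. The same ratio is optimal against the best feasible way of switching among candidates. More generally, we characterize all fractions of the candidates' revenues and of the offline optimum that can be guaranteed simultaneously. A deterministic meta-algorithm attains them using the current revenue function and the candidates' current decisions. A randomized meta-algorithm that selects one candidate per slot from past performance alone attains the guarantees against individual candidates with high probability, up to an additive loss that vanishes with the per-slot consumption limit.

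Additional Key Words and Phrases: Online resource provisioning, meta-algorithms, inventory constraints, competitive analysis

## 1 INTRODUCTION

Operators of resource-limited systems often have several control algorithms and do not know which will suit the coming conditions. For example, a wireless sensor must divide its battery among time slots of varying channel quality. Even pacing works well on a stationary channel, while early spending works well on a deteriorating one.

Liu et al. [13] designed algorithms for stationary and arbitrary environments, together with a meta-algorithm that simulates several candidates and follows one of them in each slot. They evaluated it against the **Single Best (SB)** candidate in hindsight, but proved no guarantee for it. The usual guarantees for learning with experts do not apply, because following a leader consumes inventory that a later leader may need.

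Two bounds are available. Averaging the decisions of $K$ candidates gives ratio $K$ against SB. Ignoring the candidates and running CR-Pursuit [12] gives ratio $c(1+\ln\theta)$, where $\theta$ is the ratio of the extreme base prices and $c\ge1$ measures the curvature of revenues. This article asks *how much of each candidate's revenue can be guaranteed with one inventory*. For SB, the answer is the ratio

$$F_K(\Theta)=K-(K-1)\Theta^{-1/(K-1)},$$

where $\Theta=c\theta$ in the model of [13]. For $\Theta>1$ and $K\ge2$, this is strictly less than both bounds.

Our contributions, for concave revenues with bounded revenue per unit and candidates that respect the inventory, are the following.

1. We show that the meta-algorithm of [13] can have ratio arbitrarily close to $\theta$ with only two candidates (Section 2).
2. We give an explicit function $\Psi$ and a deterministic meta-algorithm that, using current-slot information, meets every vector $\lambda$ of revenue targets with $\Psi(\lambda)\le1$. It also competes with arbitrary feasible switching and handles rechargeable batteries (Section 4.1).
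3. For a fixed inventory, we show that past performance suffices to meet the targets for the candidates with high probability, up to an additive loss independent of the horizon (Section 4.2).
4. We prove that no vector with $\Psi(\lambda)>1$ can be guaranteed over all horizons, even with randomization and a fixed prediction window (Section 5).

## 2 MOTIVATIONAL EXAMPLE

The meta-algorithm of [13, Algorithm 3] spends $\Delta/T$ in the first slot, where $\Delta$ is the inventory and $T$ is the horizon. In each later slot $t$, it follows the candidate with the highest score. The score is the candidate's recent revenue per unit multiplied by the smallest of three quantities: the meta-algorithm's remaining inventory, the candidate's remaining inventory, and the candidate's recent consumption rate times $u(T-t+1)$. Fix any discount $u\in(0,1]$ and any length of recent history.

Let $\Delta=1$ and $T=2n$. Revenue is linear, with price $m$ in the first half and $M=\theta m$ in the second. Candidate 1 spends $1/n$ per slot in the first half. Candidate 2 spends $1/(4n^2)$ per slot in the first half and spreads the rest evenly over the second.

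In slots $2,\dots,n$, the score of candidate 1 is at least $mu/n$ and that of candidate 2 is at most $mu/(2n)$. The meta-algorithm therefore reaches the second half with inventory $1/(2n)$ and earns at most $m+M/(2n)$. Candidate 2 earns at least $M(1-1/(4n))$. The ratio tends to $\theta$, whereas the optimal ratio for two candidates and linear revenues will turn out to be $2-1/\theta$.

## 3 PROBLEM FORMULATION

We write $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$, and $\ln^+x=(\ln x)^+$.

### 3.1 System Model

**Revenue.** In slot $t\in[T]$, the state $z_t$ determines a concave, nondecreasing revenue function $g_t=R(\cdot,z_t)$ on $[0,\delta_t]$. For known constants $0<L<M$, we assume

$$Lx\le g_t(x)\le Mx. \tag{1}$$

In particular, $g_t$ is $M$-Lipschitz. Let $\Theta=M/L$.

In [13], the base prices $g_t'(0)$ lie in $[m,M]$, $\theta=M/m$, and $g_t'(0)\delta_t/g_t(\delta_t)\le c$. Concavity then gives (1) with $L=m/c$, so $\Theta=c\theta$. Marginal revenues may fall below $L$.

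**Resource Constraint.** With a *fixed inventory*, a sequence $y$ with $y_t\in[0,\delta_t]$ is feasible if $\sum_ty_t\le\Delta$. This is our model unless stated otherwise.

We also consider a *rechargeable battery* of capacity $C\in(0,\infty]$. It receives a harvest $h_t\ge0$, revealed at the start of slot $t$. Its levels are

$$B_1(y)=\min\{C,h_1\},\qquad B_{t+1}(y)=\min\{C,\,B_t(y)-y_t+h_{t+1}\},$$

and feasibility requires $y_t\le B_t(y)$ for all $t$. A fixed inventory is the case $C=h_1=\Delta$ with no later harvest. By induction, $B_t$ is concave and nonincreasing in $y$. Hence the feasible set is convex and closed under decreasing coordinates toward zero.

### 3.2 Candidates and Benchmarks

There are $K\ge2$ candidates, each simulated with its own copy of the resource. Candidate $k$ makes a feasible sequence of decisions $x_t^k$, earns $r_t^k=g_t(x_t^k)$, and has total revenue $\eta^k$. States and candidates are otherwise arbitrary, but do not depend on the meta-algorithm's actions. Let $\eta^0$ be the optimal offline revenue and $\eta$ the meta-algorithm's revenue.

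A *target vector* $\lambda$ satisfies

$$\lambda_1\ge\dots\ge\lambda_K\ge\lambda_0\ge0,\qquad\lambda_K>0.$$

It is *achievable* if some meta-algorithm is always feasible and satisfies $\mathbb E[\eta]\ge\lambda_k\eta^k$ for $k=0,\dots,K$, for all horizons, states, and candidates. Requiring $\lambda_k\ge\lambda_0$ loses nothing, since $\eta^0\ge\eta^k$.

A *schedule* $\sigma\in([K]\cup\{\bot\})^T$ follows candidate $\sigma_t$ in slot $t$. The symbol $\bot$ means idling, with $x_t^\bot=r_t^\bot=\lambda_\bot=0$. A schedule is feasible if $(x_t^{\sigma_t})_t$ is feasible. The $K$ schedules that always follow one candidate are called *constant*.

### 3.3 Information Settings

**Current Information.** The meta-algorithm sees $g_t$ and $x_t^1,\dots,x_t^K$ before deciding. Achievability refers to this setting.

**Past Information.** The meta-algorithm selects a candidate using only $(x_\tau^k,r_\tau^k)$ for $\tau<t$ and $k\in[K]$. That candidate's decision is then implemented, truncated at the remaining inventory. This is the form of the selection rule in [13].

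## 4 META-ALGORITHMS

For a target vector $\lambda$, let $\nu$ be the smallest positive number satisfying

$$\nu\ge\lambda_0,\qquad\sum_{k=2}^K\ln^+(\lambda_k/\nu)\le\ln\Theta .$$

Set $\ell_k=\ln^+(\lambda_k/\nu)$ for $k\ge2$ and $\ell_0=\ln\Theta-\sum_{k\ge2}\ell_k$. Then $\nu\le\lambda_2$, and $\ell_0>0$ only if $\nu=\lambda_0$. Define

$$\Psi(\lambda)=\lambda_1+\sum_{k=2}^K(\lambda_k-\nu)^++\nu\ell_0. \tag{2}$$

Multiplying $\lambda$ by a positive constant multiplies $\Psi$ by the same constant. Given $\Psi(\lambda)\le1$, both algorithms first scale up the targets so that $\Psi(\lambda)=1$.

### 4.1 Systems with Current Information

The **Meta-algorithm with Current Information (MCI)** takes a fixed weighted average of the candidates and a family of reservation policies. Put $x_t^0=\delta_t$ and

$$\bar s=\lambda_1M,\qquad\phi(s)=\min\{1/L,\ \nu/s\},\qquad\psi_k=\int_0^{\lambda_k}(1-\nu/u)^+\,du,$$

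with $\phi(0)=1/L$. Note that $\psi_0=0$.

The reservation policy with parameter $s\in[0,\bar s]$ has its own copy of the resource and charges itself $s$ per unit. It discounts revenue by the target of a candidate willing to spend at least as much, and solves

$$P_t(s)=\max\{\lambda_kg_t(y)-sy:\ 0\le k\le K,\ f_t\le y\le x_t^k\}. \tag{3}$$

The floor $f_t$ is zero except in the simulation of Section 4.2.

**ALGORITHM 1:** MCI($\lambda$)

For $t=1,\dots,T$:

1. For each $s\in[0,\bar s]$, let $a_t(s)$ be the smallest optimal $y$ in (3).
2. Let reservation policy $s$ spend $d_t(s)=\min\{a_t(s),B_t(d(s))\}$.
3. Implement $x_t=\sum_{k=1}^K\psi_kx_t^k+\int_0^{\bar s}\phi(s)d_t(s)\,ds$.

**THEOREM 4.1.** *Assume the model of Section 3, with a fixed inventory or a rechargeable battery, and let $\Psi(\lambda)\le1$. Then MCI is feasible. For every feasible sequence $y$ and all indices $k_t\in\{0,\dots,K\}$ with $y_t\le x_t^{k_t}$,*

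$$\eta\ge\sum_{t=1}^T\lambda_{k_t}g_t(y_t).$$

*In particular, $\eta\ge\lambda_k\eta^k$ for $k=0,\dots,K$, and $\eta\ge\sum_t\lambda_{\sigma_t}r_t^{\sigma_t}$ for every feasible schedule $\sigma$.*

Appendix A contains the proof. The averaging weights sum to $\Psi(\lambda)$, which gives feasibility. Lemma 1 bounds the benchmark by the consumption of the reservation policies, integrated over $s$. Lemma 2 shows that MCI earns this integral in every slot. The weights $\psi_k$ supply the revenue that the reservation policies alone would miss.

MCI uses neither the horizon nor predictions of later slots.

### 4.2 Systems with Past Information

Assume a fixed inventory and a known bound $\delta_t\le\delta$. The **Meta-algorithm with Past Information (MPI)** generates a virtual outcome for each slot and runs MCI on these outcomes. It keeps the real totals from being much worse than the virtual ones. The method adapts the response-based approachability of Bernstein and Shimkin [4], using the product update of [7].

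MPI has two modes. In the *basic mode*, $\Sigma$ is the set of constant schedules and $\Pi$ is the set of probability vectors on $[K]$. In the *switching mode*, $\Sigma$ is any set of schedules, fixed in advance, that contains the constant ones. There $\Pi$ consists of the nonnegative vectors with sum at most one, and the missing mass means idling.

For a failure probability $\zeta\in(0,1)$, put

$$n=2|\Sigma|+2,\qquad\epsilon=\sqrt{(\delta/\Delta)\ln(n/\zeta)}.$$

We may assume $\epsilon\le1/4$, since the guarantee below is otherwise trivial.

**Accounts.** An outcome $\mathbf y=(\mathbf x,\mathbf r)$ lists the candidates' consumptions and revenues in one slot. It lies in the polytope

$$\mathcal Y=\{(\mathbf x,\mathbf r):\ 0\le x^k\le\delta,\ Lx^k\le r^k\le Mx^k\text{ for }k\in[K]\}.$$

For $\pi\in\Pi$, $\mathbf y\in\mathcal Y$, and $\sigma\in\Sigma$, define

$$V_t^\sigma=\lambda_{\sigma_t}r^{\sigma_t},\qquad X_t^\sigma=Mx^{\sigma_t},\qquad A_t=\pi\cdot\mathbf r,\qquad D_t=\pi\cdot(M\mathbf x-\mathbf r). \tag{4}$$

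All four lie in $[0,M\delta]$. The last is the revenue lost by spending at prices below $M$. Let $u_{1,t},\dots,u_{n,t}$ be the functions $V_t^\sigma$, $-X_t^\sigma$, $-A_t$, and $D_t$ of $(\pi,\mathbf y)$, each divided by $M\delta$.

**Virtual System.** A virtual outcome $\hat{\mathbf y}_t=(\hat{\mathbf x}_t,\hat{\mathbf r}_t)$ specifies candidate decisions $\hat x_t^k$ and the revenue function

$$\hat g_t(x)=\max_{\pi\in\Pi}\left\{\pi\cdot\hat{\mathbf r}_t-M(\pi\cdot\hat{\mathbf x}_t-x)^+\right\},\qquad f_t\le x\le\max_k\hat x_t^k. \tag{5}$$

In the switching mode, $f_t=0$ and the virtual inventory is $(1+4\epsilon)\Delta$. In the basic mode, $f_t=\min_k\hat x_t^k$. The virtual battery then has infinite capacity, and its total harvest through slot $t$ is $\max_k\sum_{\tau\le t}\hat x_\tau^k$.

**ALGORITHM 2:** MPI($\lambda,\Sigma,\zeta$)

Set $\omega_1=\dots=\omega_n=1$. For $t=1,\dots,T$:

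1. Let $U=\sum_i\omega_iu_{i,t}$. Find $\pi_t\in\Pi$ and $\hat{\mathbf y}_t\in\mathcal Y$ such that $U(\pi_t,\mathbf y)\le U(\pi,\hat{\mathbf y}_t)$ for all $\pi\in\Pi$ and $\mathbf y\in\mathcal Y$.
2. Give $\hat{\mathbf y}_t$ to the virtual copy of MCI and obtain its decision $\tilde x_t$. Let $\hat\pi_t$ attain (5) at $\tilde x_t$.
3. Draw a candidate from $\pi_t$ and implement its decision, truncated at the remaining inventory. Let $\mathbf e_t$ be its unit vector, or zero when idling.
4. Observe the real outcome $\mathbf y_t$. Multiply each $\omega_i$ by $1+\epsilon\,[u_{i,t}(\mathbf e_t,\mathbf y_t)-u_{i,t}(\hat\pi_t,\hat{\mathbf y}_t)]$.

Since $U$ is affine in each argument and both domains are polytopes, the pair in step 1 exists by the minimax theorem.

**THEOREM 4.2.** *Assume the model of Section 3 with a fixed inventory, $\delta_t\le\delta$, and $\Psi(\lambda)\le1$. In either mode, with probability at least $1-\zeta$, every feasible $\sigma\in\Sigma$ satisfies*

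$$\eta\ge\sum_{t=1}^T\lambda_{\sigma_t}r_t^{\sigma_t}-15M\sqrt{\delta\Delta\ln\frac{2|\Sigma|+2}{\zeta}}.$$

*In particular, the basic mode selects a candidate in every slot and, with this probability, earns at least $\max_{k\in[K]}\lambda_k\eta^k-15M\sqrt{\delta\Delta\ln((2K+2)/\zeta)}$.*

Appendix B contains the proof. Lemma 3 compares the real and virtual totals of (4). The guarantee of MCI then passes to the real system, with the last account covering the loss from truncation.

There are at most $((K+1)T)^{j+1}$ schedules with at most $j$ switches. Competing with all feasible ones thus changes only the additive term, while the multiplicative guarantee remains that for $K$ candidates.

Some additive loss is necessary. If $T=1$ and one uniformly random candidate spends $\Delta$ while the others spend nothing, any selector with past information earns at most a $1/K$ fraction of SB in expectation.

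## 5 PERFORMANCE LIMITS

We now show that $\Psi(\lambda)\le1$ is necessary, already in the model of [13] and with arbitrarily small slots.

**THEOREM 5.1.** *Fix $0<m\le M$ and $c\ge1$ with $L=m/c<M$, a target vector $\lambda$, integers $w,b\ge1$, and $\gamma>0$. There are $K$ deterministic online candidates and finitely many state sequences of a common length with the following properties.*

1. *Revenues are concave, increasing, and differentiable, with base prices in $[m,M]$, curvature parameter at most $c$, and $\delta_t\le\Delta/b$.*
2. *For every feasible randomized meta-algorithm that knows the candidates and sees $z_t,\dots,z_{t+w-1}$ in slot $t$, some sequence and some $k\in\{0,\dots,K\}$ with $\lambda_k>0$ satisfy*

$$\eta^k\ge L\Delta,\qquad\mathbb E[\eta]\le\left(\frac1{\Psi(\lambda)}+\gamma\right)\lambda_k\eta^k.$$

Appendix C contains the proof. The candidates spend their inventories one after another at rising prices, and the opportunities may end at any point. The candidate with the largest target comes last. Together with Theorem 4.1, this settles the question.

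**COROLLARY 5.2.** *With a fixed inventory, current information, and unrestricted horizons, the following statements hold, with or without randomization and a fixed prediction window.*

1. *A target vector is achievable if and only if $\Psi(\lambda)\le1$.*
2. *The optimal ratio is $F_K(\Theta)$ both against SB and against the best feasible schedule.*
3. *A meta-algorithm with ratio $F_K(\Theta)$ against SB can also have ratio $\Theta^{1/(K-1)}F_K(\Theta)$ against the offline optimum, and no smaller ratio.*

PROOF. Part 1 combines Theorems 4.1 and 5.1. For $\lambda_1=\dots=\lambda_K=\alpha$ and $\lambda_0=\mu\le\alpha$, we have $\nu=\max\{\mu,\alpha\Theta^{-1/(K-1)}\}$. Hence

$$\Psi=\begin{cases}\alpha F_K(\Theta),&\mu\le\alpha\Theta^{-1/(K-1)},\\[2pt] K\alpha+\mu\ln\Theta-(K-1)\mu\left(1+\ln\frac{\alpha}{\mu}\right),&\text{otherwise.}\end{cases}$$

The first line gives part 2, because Theorem 4.1 covers all feasible schedules and the constant schedules are among them. The lines agree at the boundary, and the second has derivative $\ln\Theta-(K-1)\ln(\alpha/\mu)>0$ in $\mu$. This gives part 3. $\square$

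For example, with three candidates and $\Theta=4$, MCI earns half the revenue of every feasible schedule and a quarter of the offline optimum. With two candidates and $\lambda_0=0$, the exact condition is $\lambda_1+(1-1/\Theta)\lambda_2\le1$.

## 6 RELATED WORK

Our model and the SB benchmark come from [13], which builds on [12]. The bound in [13, Theorem 4.2] is $cF_{T/w}(\theta)$. There the subscript counts prediction windows. Here it counts candidates, and prices may change in arbitrarily many slots. A related expression for fixed fare classes is due to Ball and Queyranne [3].

Averaging reservation-price policies and proving lower bounds with rising prices go back to El-Yaniv et al. [8]. With all marginal revenues in $[L,M]$, the optimal ratio against the offline optimum is $1+\ln\Theta$; see [16]. MCI adds the target-weighted problem (3) and the weights $\psi_k$ to this approach.

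Combining one advised solution with a robust algorithm was studied in [14] and, for concave packing and inventory constraints, in [10]. Other forms of advice include a predicted maximum price [15] and the total weight of knapsack items [17]. For multiple algorithms, Fiat et al. [9] characterized the simultaneously attainable ratios in deterministic paging. Anand et al. [1] and Antoniadis et al. [2] studied switching benchmarks for covering problems and metrical task systems.

Immorlica et al. [11] showed that budgets prevent vanishing regret in adversarial learning and obtained competitive ratios logarithmic in the horizon. The closest recent work is by Braverman et al. [5, 6]. They bound the regret against experts whose spending stays near a common schedule, and show that widely different spending patterns can force linear regret. We place no restriction on spending patterns and, under (1), determine the exact multiplicative loss.

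## 7 CONCLUSION

For concave revenues with bounded revenue per unit, the inequality $\Psi(\lambda)\le1$ describes exactly which fractions of the feasible candidates' revenues and of the offline optimum can be guaranteed over all horizons. With current information, competing with arbitrary feasible switching costs no more than competing with SB. With small slots, selection from past performance approaches the same guarantees against individual candidates. We have not determined the optimal additive loss of such selection, or the achievable targets when the horizon contains only a few prediction windows.

## APPENDICES

## A PERFORMANCE ANALYSIS FOR MCI

We normalize $\Psi(\lambda)=1$. To cover the virtual system, we allow floors $0\le f_t\le\min\{C,h_t,x_t^1,\dots,x_t^K\}$. We require $g_t$ to be defined only on $[f_t,\delta_t]$, where it is concave, nondecreasing, $M$-Lipschitz, and satisfies (1).

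Integration gives $\psi_k=(\lambda_k-\nu)^+-\nu\ln^+(\lambda_k/\nu)$ and $\int_0^{\bar s}\phi=\nu+\nu\ln(\lambda_1\Theta/\nu)$. Therefore

$$\sum_{k=1}^K\psi_k+\int_0^{\bar s}\phi(s)\,ds=\lambda_1+\nu\ln\Theta+\sum_{k=2}^K\psi_k=\Psi(\lambda)=1. \tag{6}$$

The function $P_t$ is convex and has subgradient $-a_t(s)$ at $s$. Thus $a_t$ is nonincreasing and

$$P_t(s)=P_t(\bar s)+\int_s^{\bar s}a_t(u)\,du. \tag{7}$$

Each sequence $d(s)$ is feasible. Its battery level in slot $t$ is at least $\min\{C,h_t\}$, so $f_t\le d_t(s)\le a_t(s)$. By (6), $x_t\in[f_t,\delta_t]$. Define

$$G_t=P_t(\bar s)+\int_0^{\bar s}d_t(s)\,ds.$$

### A.1 Lemma 1

**LEMMA 1.** *If $y$ is feasible and $f_t\le y_t\le x_t^{k_t}$ for all $t$, then $\sum_t\lambda_{k_t}g_t(y_t)\le\sum_tG_t$.*

PROOF. Choose $s_t\in[0,\bar s]$ such that $a_t>y_t$ on $(0,s_t)$ and $a_t\le y_t$ on $(s_t,\bar s)$. By (3) and (7),

$$\lambda_{k_t}g_t(y_t)\le s_ty_t+P_t(s_t)=P_t(\bar s)+\int_0^{\bar s}\min\{y_t,a_t(s)\}\,ds.$$

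Fix $s$ and put $y'_t=\min\{y_t,a_t(s)\}$, which is a feasible sequence. It suffices to show that $\sum_ty'_t\le\sum_td_t(s)$.

Let $Y_t$ and $W_t$ be the partial sums of $y'$ and $d=d(s)$. We claim that

$$Y_{t-1}\le W_{t-1},\qquad Y_{t-1}+B_t(y')\le W_{t-1}+B_t(d).$$

Both hold for $t=1$. If they hold at $t$, then

$$Y_t\le\min\{Y_{t-1}+a_t(s),\ Y_{t-1}+B_t(y')\}\le W_t,$$

and, for $t<T$,

$$Y_t+B_{t+1}(y')=\min\{Y_t+C,\ Y_{t-1}+B_t(y')+h_{t+1}\}\le W_t+B_{t+1}(d).$$

Induction gives $Y_T\le W_T$. $\square$

### A.2 Lemma 2

**LEMMA 2.** *In every slot, $g_t(x_t)\ge G_t$.*

PROOF. We drop the subscript $t$. Choose a supergradient $p\in[0,M]$ of $g$ at $x$. Let $o=f$ if $p\ge L$ and $o=0$ otherwise. With $\rho=g(x)-p(x-o)$, we have

$$g(y)\le\rho+p(y-o)\qquad\text{for }y\in[f,\delta]. \tag{8}$$

If $p\ge L$, then $\rho\ge g(f)\ge0$. If $p<L$, then

$$\rho\ge g(\delta)-p\delta\ge(L-p)\delta\ge0. \tag{9}$$

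Put $Q(s)=P(s)+so$. From (3) and (8),

$$Q(s)\le\lambda_1\rho+\sum_{k=0}^K(\lambda_kp-s)^+(x^k-o). \tag{10}$$

The function $H(s)=(1-p\phi(s))^+$ is continuous and nondecreasing, with values in $[0,1]$. Let $S\in[0,\bar s]$ be a random variable with $\Pr(S\le s)=H(s)$ for $0\le s<\bar s$. By (7) and Fubini's theorem,

$$\mathbb E\,Q(S)=Q(\bar s)+\int_0^{\bar s}H(s)(a(s)-o)\,ds. \tag{11}$$

Similarly, $\mathbb E(v-S)^+=\int_0^vH(s)\,ds$ for $v\in[0,\bar s]$. By (6) and the definition of $x$,

$$g(x)-G=\rho+p\sum_k\psi_k(x^k-o)-Q(\bar s)-\int_0^{\bar s}(1-p\phi(s))(d(s)-o)\,ds.$$

Since $0\le d(s)-o\le a(s)-o$, it suffices by (11) to prove

$$\mathbb E\,Q(S)\le\rho+p\sum_k\psi_k(x^k-o). \tag{12}$$

*Case 1: $p=0$.* Inequality (12) follows from (10) and $\lambda_1\le1$.

*Case 2: $p\ge L$.* Here $H(s)=(1-\nu p/s)^+$. Since $\lambda_kp\le\bar s$,

$$\mathbb E(\lambda_kp-S)^+=\int_0^{\lambda_kp}(1-\nu p/s)^+\,ds=p\psi_k. \tag{13}$$

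Taking expectations in (10) and using $\psi_0=0$ proves (12).

*Case 3: $0<p<L$.* Now $o=0$ and $Q=P$. Define $S_0$ in the same way as $S$, using $H_0(s)=(1-\nu p/s)^+$. Then (13) holds for $S_0$.

We have $H\ge H_0$, with equality for $s\ge\nu L$, and $\int_0^{\nu L}(H-H_0)=\nu p\ln(L/p)$. Using (11), $a\le\delta$, and (9),

$$\mathbb E\,P(S)-\mathbb E\,P(S_0)\le\delta\nu p\ln(L/p)\le\rho\nu\,\frac{p\ln(L/p)}{L-p}. \tag{14}$$

To absorb this term, we sharpen (10). Let

$$J(s)=\frac{(\lambda_1M-s)-(\lambda_1p-s)^+}{M-p}.$$

We claim that on $[0,\bar s]$,

$$P(s)\le\rho J(s)+\sum_{k=0}^K(\lambda_kp-s)^+x^k. \tag{15}$$

For $s\le\lambda_1p$, we have $J(s)=\lambda_1$, so this is (10). Otherwise, write $s=\lambda_1(\tau p+(1-\tau)M)$ with $\tau\in[0,1]$. Then $J(s)=\lambda_1\tau$, and (1) and (8) give

$$\lambda_kg(y)\le\lambda_1[\tau(\rho+py)+(1-\tau)My]=\rho J(s)+sy.$$

This proves (15). Since $\nu\le\lambda_1$,

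$$\mathbb E\,J(S_0)=\frac1{M-p}\int_{\lambda_1p}^{\lambda_1M}\left(1-\frac{\nu p}{s}\right)ds=\lambda_1-\nu\,\frac{p\ln(M/p)}{M-p}.$$

Combining this with (13)–(15),

$$\mathbb E\,P(S)\le p\sum_k\psi_kx^k+\rho\left[\lambda_1+\nu\left(\frac{p\ln(L/p)}{L-p}-\frac{p\ln(M/p)}{M-p}\right)\right].$$

The function $\chi(u)=u\ln u/(u-1)$ is increasing for $u>1$, because $\chi'(u)=(u-1-\ln u)/(u-1)^2$. The difference in parentheses equals $\chi(L/p)-\chi(M/p)+\ln\Theta$, so it is at most $\ln\Theta$. By (6), $\lambda_1+\nu\ln\Theta\le1$, and (12) follows. $\square$

### A.3 Proof of Theorem 4.1

By (6), the sequence $x$ is an average of the feasible sequences $x^k$ and $d(s)$, with weights that do not depend on $t$. The feasible set is compact and convex, so $x$ is feasible. Lemmas 2 and 1 give

$$\eta\ge\sum_tG_t\ge\sum_t\lambda_{k_t}g_t(y_t).$$

For the particular statements, take $y$ to be the decisions of a candidate, of a feasible schedule, or of the offline optimum. In the last case, take $k_t=0$ throughout. $\square$

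## B PERFORMANCE ANALYSIS FOR MPI

Choose the unit of revenue so that $M\Delta=1$. The additive loss in Theorem 4.2 is then $15\epsilon$. Let $V^\sigma,X^\sigma,A,D$ be the totals of (4) evaluated at $(\mathbf e_t,\mathbf y_t)$, without truncation. Hats denote the totals evaluated at $(\hat\pi_t,\hat{\mathbf y}_t)$.

### B.1 Lemma 3

**LEMMA 3.** *With probability at least $1-\zeta$, every pair $(\alpha,\beta)$ among $(V^\sigma,\hat V^\sigma)$, $(\hat X^\sigma,X^\sigma)$, $(\hat A,A)$, and $(D,\hat D)$, where $\sigma\in\Sigma$, satisfies*

$$\alpha-\beta\le\tfrac43\epsilon\,(2\min\{\alpha,\beta\}+1).$$

PROOF. Conditional on the past and on $\mathbf y_t$, the mean of $\mathbf e_t$ is $\pi_t$. The conditional expected change of $\sum_i\omega_i$ is therefore

$$\epsilon\,[U(\pi_t,\mathbf y_t)-U(\hat\pi_t,\hat{\mathbf y}_t)]\le0.$$

The weights stay positive. By Markov's inequality, with probability at least $1-\zeta$, all final weights are at most $n/\zeta$.

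Each listed pair corresponds to one weight, whose factor in slot $t$ is $1+\epsilon(\alpha_t-\beta_t)/(M\delta)$ with $\alpha_t,\beta_t\in[0,M\delta]$. We have $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, and $(\alpha_t-\beta_t)^2\le M\delta(\alpha_t+\beta_t)$. Taking the logarithm of the final weight gives

$$\epsilon(\alpha-\beta)-\epsilon^2(\alpha+\beta)\le M\delta\ln(n/\zeta)=\epsilon^2.$$

Thus $(1-\epsilon)(\alpha-\beta)\le\epsilon(2\beta+1)$. As $\epsilon\le1/4$, this proves the claim when $\alpha>\beta$. The other case is trivial. $\square$

### B.2 Proof of Theorem 4.2

We first check that Appendix A applies to the virtual system. The expression maximized in (5) is jointly concave in $(\pi,x)$. It is also nondecreasing and $M$-Lipschitz in $x$, and at most $Mx$. Hence $\hat g_t$ is concave, nondecreasing, $M$-Lipschitz, and at most $Mx$.

Each $x$ in its domain equals $\pi\cdot\hat{\mathbf x}_t$ for some $\pi\in\Pi$, so $\hat g_t(x)\ge Lx$. Taking unit vectors gives $\hat g_t(\hat x_t^k)\ge\hat r_t^k$. In the basic mode, the total harvest increases by at least $\min_k\hat x_t^k=f_t$ in slot $t$, so the floors are admissible.

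Now assume the event of Lemma 3. Every feasible $\sigma\in\Sigma$ has $V^\sigma\le X^\sigma\le1$, and hence

$$\hat X^\sigma\le1+4\epsilon,\qquad\hat V^\sigma\ge V^\sigma-4\epsilon. \tag{16}$$

In the switching mode, these schedules, which include the constant ones, are therefore feasible in the virtual system. In the basic mode, the constant schedules are feasible by construction, and (16) bounds the total harvest by $(1+4\epsilon)\Delta$.

Fix a feasible $\sigma\in\Sigma$. In both modes, Appendix A gives

$$M\sum_t\tilde x_t\le1+4\epsilon,\qquad\sum_t\hat g_t(\tilde x_t)\ge\hat V^\sigma.$$

By the choice of $\hat\pi_t$,

$$\hat g_t(\tilde x_t)=\min\{\hat\pi_t\cdot\hat{\mathbf r}_t,\ \ M\tilde x_t-\hat\pi_t\cdot(M\hat{\mathbf x}_t-\hat{\mathbf r}_t)\}.$$

Summing gives $\hat A\ge\hat V^\sigma$ and $\hat D\le1+4\epsilon-\hat V^\sigma\le2$. Lemma 3 and (16) now yield

$$A\ge\min\{1,\hat A-4\epsilon\}\ge V^\sigma-8\epsilon,\qquad D\le\hat D+7\epsilon\le1-V^\sigma+15\epsilon.$$

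The selected candidates request $(A+D)/M$ units in total. Truncation removes the excess over $\Delta$ and loses at most $M$ per unit removed. Therefore

$$\eta\ge A-(A+D-1)^+=\min\{A,1-D\}\ge V^\sigma-15\epsilon.\qquad\square$$

## C PROOF OF THEOREM 5.1

We construct $N$ offers, each with an owner $k_j$ and a price $q_j$. The owners are, in order, $2,3,\dots,K$, then $n$ copies of $0$, and finally $1$. Here $n$ is a large integer, and the copies of $0$ are omitted if $\ell_0=0$. All owners thus have positive targets.

Set $q_1=L$. Let $q_{j+1}/q_j$ equal $e^{\ell_{k_j}}$ if $k_j\ge2$ and $e^{\ell_0/n}$ if $k_j=0$. Then $q_N=M$. With $q_{N+1}=\infty$, define

$$\Psi_n=\sum_{j=1}^N\lambda_{k_j}\left(1-\frac{q_j}{q_{j+1}}\right)=\lambda_1+\sum_{k=2}^K(\lambda_k-\nu)^++n\lambda_0(1-e^{-\ell_0/n}).$$

Since $\lambda_0\ell_0=\nu\ell_0$, we have $\Psi_n\to\Psi(\lambda)$.

Fix $\xi\in(0,\Delta/b]$. Offer $j$ consists of $b$ slots in its own state $z(j)$, with consumption limit $\Delta/b$ and revenue

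$$R(x,z(j))=q_jx+(m-q_j)^+\,\xi\,(1-e^{-x/\xi}).$$

The base price is $\max\{q_j,m\}\in[m,M]$. The average price is at least $q_j\ge\max\{q_j,m\}/c$. Each offer is followed by $w$ filler slots, with limit $\xi$ and revenue $mx$. Thus part 1 holds.

Sequence $j$ contains the first $j$ offers and is padded with filler slots to length $T=N(b+w)$. Candidate $k$ spends $\Delta/b$ in every slot of the offer it owns, and nothing elsewhere. On sequence $j$, we have $\eta^{k_j}\ge q_j\Delta$, including when $k_j=0$.

Until offer $i$ ends, the sequences $j\ge i$ are indistinguishable, even with the prediction window. Let $y_i$ be the meta-algorithm's expected consumption during that offer, and let $A_j=\sum_{i\le j}q_iy_i$. Its expected revenue on sequence $j$ is at most $A_j+m\xi T$. Feasibility on sequence $N$ and summation by parts give

$$\Delta\ge\sum_{j=1}^Ny_j=\sum_{j=1}^N\frac{A_j}{q_j}\left(1-\frac{q_j}{q_{j+1}}\right).$$

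The factors in parentheses are nonnegative, and the last equals one. Hence $A_j\le\lambda_{k_j}q_j\Delta/\Psi_n$ for some $j$. On that sequence,

$$\mathbb E[\eta]\le\frac{\lambda_{k_j}\eta^{k_j}}{\Psi_n}+m\xi T.$$

Choose $n$ so that $1/\Psi_n\le1/\Psi(\lambda)+\gamma/2$. Then choose $\xi$ so that $m\xi T\le(\gamma/2)L\Delta\min_j\lambda_{k_j}$. This proves part 2. $\square$

## REFERENCES

[1] K. Anand, R. Ge, A. Kumar, and D. Panigrahi. 2022. Online algorithms with multiple predictions. In *ICML*. arXiv:2205.03921.

[2] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon. 2023. Mixing predictions for online metric algorithms. In *ICML*. arXiv:2304.01781.

[3] M. O. Ball and M. Queyranne. 2009. Toward robust revenue management: Competitive analysis of online booking. *Operations Research* 57, 4.

[4] A. Bernstein and N. Shimkin. 2015. Response-based approachability with applications to generalized no-regret problems. *Journal of Machine Learning Research* 16. arXiv:1312.7658.

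[5] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. 2025. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796.

[6] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. 2026. Optimally pacing budget spending and learning. arXiv:2610.11074.

[7] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

[8] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. 2001. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 1, 101–139.

[9] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young. 1991. Competitive paging algorithms. *Journal of Algorithms* 12, 4.

[10] E. Grigorescu, Y.-S. Lin, and M. Song. 2024. Learning-augmented algorithms for online concave packing and convex covering problems. arXiv:2411.08332.

[11] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. 2019. Adversarial bandits with knapsacks. In *FOCS*.

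[12] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao. 2019. Competitive online optimization under inventory constraints. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 3, 1, Article 10.

[13] Y. Liu, J. Comden, Z. Liu, and Y. Yang. 2021. Online resource provisioning for wireless data collection. *ACM Transactions on Sensor Networks* 18, 1, Article 7.

[14] M. Mahdian, H. Nazerzadeh, and A. Saberi. 2007. Allocating online advertisement space with unreliable estimates. In *ACM EC*, 288–294.

[15] B. Sun, R. Lee, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang. 2021. Pareto-optimal learning-augmented algorithms for online conversion problems. In *NeurIPS*.

[16] B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang. 2020. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. arXiv:2010.00412.

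[17] B. Wu, W. Bao, and B. B. Zhou. 2025. Augmenting online algorithms for knapsack problem with total weight information. In *AAAI*.
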